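# The longest branches a reversible model can survive: One eighth of log q

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a phylogeny can be inferred from short sequences depends on whether ancestral states can be estimated from the leaves. Scale a reversible rate matrix to have spectral gap one. Linear estimators then work up to branch length $\ln\sqrt2$. Mossel, Roch and Sly showed that symmetric models on large alphabets allow logarithmic-length phylogeny reconstruction up to nearly $\ln 2$, the percolation limit for those models.

We ask which branch lengths are too long for *every* reversible model on $q$ letters, and show that the answer is $(\frac18+o(1))\ln q$. Above $\frac18\ln q+O(\sqrt{\ln q})$, whatever the rate matrix and its stationary distribution, the root is lost and polynomially long sequences are required. Conversely, discretized Brownian motions on random hyperbolic surfaces give models for which the root can be estimated, and the tree recovered from $O(\log n)$ sites, at branch length $(\frac18-o(1))\ln q$.

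## 1 Introduction

**Background.** In the general time-reversible (GTR) model, each site of a sequence runs a Markov chain on $q$ letters, with reversible rate matrix $Q$, down the branches of a binary tree. Two inference problems are attached to this process.

1. **Ancestral state reconstruction (ASR).** The tree is known. Estimate the letter at the root from one site at the leaves, with an advantage that does not vanish with the depth.
2. **Phylogenetic tree reconstruction (PTR).** The tree is unknown. Recover it from $k$ independent sites at its $n$ leaves.

To compare different matrices, we follow [MRS11] and measure the branch length $\tau$ in relaxation times, so that $Q$ has spectral gap one.

**Reconstruction thresholds.** For every $Q$, ASR is solvable below the Kesten–Stigum bound $\ln\sqrt2$ [KS66], and there PTR needs only $O(\log n)$ sites [Mos04, DMR11, Roc09]. For the symmetric (Potts) model, the Kesten–Stigum bound is the ASR threshold when $q=2$ [EKPS00] and, by recent work, when $q=3,4$ [OAI26]. It is not the threshold when $q\ge5$ [Sly11].

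As $q\to\infty$, the Potts threshold tends to the percolation value $\ln2$ [Mos01]; see [Lee26] for recent work on this limit. Mossel, Roch and Sly [MRS11] carried logarithmic PTR up to the same value. They also proved that, for any $Q$, failure of ASR above $\ln\sqrt2$ forces polynomial sequence length.

For general channels, the second eigenvalue puts no limit on ASR, since it can vanish while ASR is solvable [Mos01, MP03]. Those examples are not reversible and do not have the form $e^{\tau Q}$. For GTR models, the entropy criterion of Gu and Polyanskiy [GP23] can be combined with the log-Sobolev bound of Diaconis and Saloff-Coste [DS96]. This rules out ASR above $(\frac{\ln2}{4}+o(1))\ln(1/\pi_{\min})$, where $\pi_{\min}\to0$ is the smallest stationary probability.

**The extremal problem.** These results fix a model and look for its threshold. They leave open the following question.

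- How long must the branches be before *no* reversible model on $q$ letters permits reconstruction?

The bounds above do not show that the answer exceeds $\ln2$. Nor do they show that it is finite, because $\pi_{\min}$ can be arbitrarily small for fixed $q$.

**Our contributions.** We answer the question to first order, for both ASR and PTR.

- We construct models for which ASR is solvable, and $O(\log n)$ sites suffice for PTR, at branch length $(\frac18-o(1))\ln q$.
- We prove that both fail, for every model, above $\frac18\ln q+O(\sqrt{\ln q})$.

Informally, a letter carries at most $\ln q$ nats, and a reversible chain with unit gap destroys at least four nats per unit time. Two children can restore their parent only if each keeps half of its information. This gives $4\tau\le\frac12\ln q$.

The constant four comes from the Stroock–Varopoulos inequality (see [DS96]). It also appears in Ledrappier's inequality between entropy and the bottom of the spectrum [Led90], which is an equality in the hyperbolic plane. That is why our models are hyperbolic. Their spectral gap comes from the theorem of Bordenave and Collins [BC19], as in the work of Hide and Magee on surfaces [HM23]. The use of $L^p$ decay with $p$ near one is familiar from cutoff on Ramanujan graphs [LP16]. Our error analysis is inspired by the diluted trees of [Mos01, MRS11], and the level-by-level algorithm follows [Mos04].

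**Organization.** Section 2 gives definitions and statements. Section 3 proves the upper bound on sequence length, and Section 4 proves the lower bound.

## 2 Definitions and Results

### 2.1 Basic Definitions

**Definition 1 (GTR Model).** Let $\mathbb Q_q$ be the set of $q\times q$ rate matrices that have positive off-diagonal entries, are reversible with respect to some distribution $\pi$, and have second largest eigenvalue $-1$. Put $M_\tau=e^{\tau Q}$. On the complete binary tree of height $h$, the root state $X_\rho$ has law $\pi$, and states pass independently along the edges through $M_\tau$. We write $\mu_x^h$ for the law of the leaves given $X_\rho=x$, and $\mu^h=\sum_x\pi_x\mu_x^h$.

**Definition 2 (Ancestral Reconstruction).** The mutual information $I_h$ between the root and the leaves is nonincreasing in $h$. ASR is *solvable* if $\lim_h I_h>0$. Let
$$g_{\max}(q)=\sup\{\tau:\ \text{ASR is solvable at edge length }\tau\text{ for some }Q\in\mathbb Q_q\}.$$

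**Definition 3 (Phylogenetic Reconstruction).** A *homogeneous phylogeny with edge length $\tau$* is a complete binary tree with $n=2^h$ labelled leaves and all edges of length $\tau$. The PTR problem is to recover the labelled tree, up to its root, from $Q$, $\tau$ and $k$ independent samples of the leaf states.

We write $\langle f\rangle=\sum_x\pi_xf(x)$. Both proofs use the following standard estimate.

**Lemma 1 ($L^p$ Decay).** *For $Q\in\mathbb Q_q$, $f\ge0$ and $1<p\le2$,*
$$\langle(M_\tau f)^p\rangle\le\langle f\rangle^p+e^{-4(p-1)\tau/p}\langle f^p\rangle .$$

**Proof:** Cauchy–Schwarz gives $(a-b)(a^{p-1}-b^{p-1})\ge\frac{4(p-1)}{p^2}(a^{p/2}-b^{p/2})^2$ for $a,b\ge0$. Let $\mathcal E$ be the Dirichlet form and $f_\tau=M_\tau f$. By the spectral gap and Jensen's inequality,
$$\frac{d}{d\tau}\langle f_\tau^p\rangle=-p\,\mathcal E(f_\tau,f_\tau^{p-1})\le-\frac{4(p-1)}p\operatorname{Var}_\pi(f_\tau^{p/2})\le-\frac{4(p-1)}p\big(\langle f_\tau^p\rangle-\langle f\rangle^p\big).$$
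Integrating proves the claim. ∎

### 2.2 Our Results

**Positive result.**

**Theorem 1 (Reconstruction with Long Branches).** *Let $0<\delta<1/24$. For all large $q$ there is $Q\in\mathbb Q_q$ with the following properties.*

1. *ASR is solvable for every $0<\tau\le(\frac18-\delta)\ln q$.*
2. *For every $\tau\in[\delta\ln q,(\frac18-\delta)\ln q]$, homogeneous phylogenies with edge length $\tau$ can be reconstructed in polynomial time from $k=\lceil24\ln n\rceil$ sites, with error probability at most $1/n$.*

*The matrix $Q$ can be taken symmetric when $q$ is a multiple of an integer depending only on $\delta$.*

**Negative result.**

**Theorem 2 (A Limit for All Reversible Models).** *There is an absolute constant $C$ such that, for all $q\ge2$, $Q\in\mathbb Q_q$ and*
$$\tau\ge\tfrac18\ln q+C\sqrt{\ln q},$$
*ASR is not solvable. Moreover, PTR on homogeneous phylogenies with edge length $\tau$ requires $k=\Omega(n^\alpha)$ for some $\alpha=\alpha(Q,\tau)>0$.*

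Together, the theorems give
$$g_{\max}(q)=\big(\tfrac18+o(1)\big)\ln q .$$

**Remark 1 (Eigenvalues).** The smallest second eigenvalue of $e^{\tau Q}$ compatible with ASR is therefore $q^{-1/8+o(1)}$. In particular, $2|\lambda_2|<1$ does not imply non-reconstruction on the binary tree, even for symmetric channels. That implication is stated as a conjecture in [Liu23].

**Remark 2 (Scope).** The results concern equal edge lengths, as does the lower bound of [MRS11]. The models of Theorem 1 are extremal constructions, and we make no attempt to control how large $q$ must be.

## 3 Upper Bound for Hyperbolic Models

### 3.1 The Model

Let $F$ be the image of the congruence group $\Gamma(2)$ in $\mathrm{PSL}_2(\mathbb R)$. It is a free group on two generators, and it acts freely and discretely on the hyperbolic plane $(\mathbb H,d)$. An ideal quadrilateral $\mathcal D$ is a fundamental domain. Fix $o\in\mathcal D$, and write $|\gamma|$ for word length in $F$.

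A *length function* is a map $\ell:F\to[0,\infty)$ with $\ell(1)=0$, $\ell(\gamma^{-1})=\ell(\gamma)$ and $\ell(\gamma\gamma')\le\ell(\gamma)+\ell(\gamma')$, such that for some constant $C_0$:

- **(L1)** $\ell(\gamma\gamma')\ge\ell(\gamma)+\ell(\gamma')-C_0$ if the product has no cancellation;
- **(L2)** $\#\{\gamma:\ell(\gamma)\le x\}\le C_0e^x$ for all $x\ge0$;
- **(L3)** $|\gamma|\le C_0\ell(\gamma)$.

**Proposition 1 (Base Chain).** *Let $0<\eta<1/10$. There are $s>0$, a finite set $Y$, a length function $\ell$, and a symmetric stochastic kernel*
$$K((\gamma,y),(\gamma',y'))=K_{\gamma^{-1}\gamma'}(y,y')$$
*on $F\times Y$, with finitely many nonzero matrices $K_\gamma$, such that the following hold.*

1. *The operator $K$ on $L^2(F\times Y)$, and the operator $\sum_\gamma K_\gamma$ on mean-zero functions on $Y$, have norm at most $1-s(\frac14-\eta)$.*
2. *Let $(\gamma_\sigma,y_\sigma)_{\sigma\ge0}$ jump according to $K$ at rate $1/s$, with $\gamma_0=1$ and $y_0$ uniform. Then $\ell(\gamma_\sigma)/\sigma$ converges in probability to a constant $\nu\in(0,1+\eta]$.*

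**Proof:** *The kernel.* The spectrum of $-\Delta$ on $L^2(\mathbb H)$ is $[\frac14,\infty)$. On mean-zero functions on $F\backslash\mathbb H$ it is contained in $[\frac14,\infty)$, by the known level-two case of Selberg's conjecture [Hux85]. Choose $s$ with $e^{-s/4}\le1-s(\frac14-\frac\eta2)$.

Partition $\mathcal D$ into finitely many cells $(C_y)_{y\in Y}$ of equal area, so that two independent uniform points of a uniformly chosen cell are at mean distance at most $\eta s/4$. To do this, cut all but a remainder of small area into cells of small diameter, and cut the remainder arbitrarily. The remainder contributes little because $d(o,\cdot)$ is integrable on $\mathcal D$.

Consider the following chain on the cells $\gamma C_y$. Choose $Z$ uniformly in the current cell, draw $W$ from the heat kernel $e^{s\Delta}(Z,\cdot)$, and move to the cell of $W$. Its kernel is the compression of $e^{s\Delta}$ to functions constant on cells. It is therefore symmetric and $F$-invariant, and both norms in (1) are at most $e^{-s/4}$.

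Obtain $K$ by cancelling every move with $|\gamma^{-1}\gamma'|>J$, so that the chain stays put instead. For large $J$, a move from any cell is cancelled with probability at most $\eta s/4$. Both operators then change by at most $\eta s/2$ in norm, which proves (1).

*Displacement.* Let $(\gamma^{(i)},y^{(i)})$ be the position after $i$ steps, and let $Z_i,W_i$ be the points used in the next step. The point $(\gamma^{(i)})^{-1}Z_i$ is uniform on $\mathcal D$, so $W_i$ is uniform modulo $F$. Hence $\mathbb E\,d(W_i,Z_{i+1})$ is at most $\eta s/4$ plus the contribution of cancelled moves. That contribution does not depend on $i$, and it tends to zero as $J\to\infty$ by dominated convergence. Enlarge $J$ so that $\mathbb E\,d(W_i,Z_{i+1})\le\eta s/2$.

The function $\varphi(z)=2\ln\cosh(d(o,z)/2)$ is $1$-Lipschitz, differs from $d(o,z)$ by at most $\ln4$, and satisfies $\Delta\varphi=1$. Thus $\mathbb E\varphi(W_i)=\mathbb E\varphi(Z_i)+s$, and
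$$\mathbb E\,d(o,\gamma^{(i)}o)\le is(1+\eta/2)+O(1).$$
Fix $i_0$ for which the right side is at most $i_0s(1+\eta)$.

*The length function.* Let $\ell(\gamma)$ be the minimum of $\sum_ad(o,\beta_ao)$ over factorizations $\gamma=\beta_1\beta_2\cdots$ with all $|\beta_a|\le i_0J$. It is symmetric and subadditive. Since $\ell(\gamma)\ge d(o,\gamma o)$ and a ball of radius $x$ has area at most $\pi e^x$, a packing argument gives (L2). Each nontrivial factor has cost bounded below, which gives (L3). If $\gamma\gamma'$ has no cancellation, then any such factorization of it has a partial product within word distance $i_0J$ of $\gamma$, because the Cayley graph is a tree. This gives (L1).

By (1), the chain on $Y$ is irreducible. Kingman's subadditive ergodic theorem now gives the convergence in (2), with $\nu\le\mathbb E\,\ell(\gamma^{(i_0)})/(i_0s)\le1+\eta$. Finally, by (1) and (L2),
$$\mathbb P[\ell(\gamma_\sigma)\le\sigma/10]\le e^{-\sigma(1/4-\eta)}\big(C_0|Y|e^{\sigma/10}\big)^{1/2}\to0,$$
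so $\nu>0$. ∎

**Random covers.** Fix the base chain, with $\eta$ so small that $(1+\eta)/(\frac14-2\eta)\le4(1+\delta)$. Let $N=\lfloor q/|Y|\rfloor$ and $\Lambda=\ln N$. Let the two generators of $F$ act on $[N]$ by independent uniform permutations, and write $j\cdot\gamma$ for the resulting right action.

We use the following theorem of Bordenave and Collins [BC19]. Let $U_N$ be this permutation representation restricted to mean-zero functions, and let $U_\infty$ be the regular representation. For any fixed, finitely supported family of square matrices $(K_\gamma)$, with probability tending to one,
$$\Big\|\sum_\gamma K_\gamma\otimes U_N(\gamma)\Big\|\le\Big\|\sum_\gamma K_\gamma\otimes U_\infty(\gamma)\Big\|+o(1).$$

Define a chain on $Y\times[N]$ with two kinds of moves.

- At rate $1/s$, move from $(y,j)$ to $(y',j\cdot\gamma)$ with probability $K_\gamma(y,y')$.
- At rate $\Lambda^{-2}$, *reset* to a uniform state.

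Its generator $\tilde Q$ is symmetric and has positive off-diagonal entries. By Proposition 1 and the theorem above, its spectral gap $\lambda$ lies in $[\frac14-2\eta,\frac2s+1]$ with probability tending to one. Our model is $Q=\tilde Q/\lambda$.

If $|Y|$ does not divide $q$, split one state into enough copies to reach $q$ states. Each copy inherits the outgoing rates, the incoming rates are shared equally, and the copies jump to each other at a common large rate. This preserves reversibility and the gap, and merging the copies recovers the original process. So we may work on $Y\times[N]$.

Let $\tau\in[\delta\ln q,(\frac18-\delta)\ln q]$. An edge corresponds to time $\sigma=\tau/\lambda$ for $\tilde Q$, and to typical displacement $t=\nu\sigma$. For large $q$,
$$\sigma\le\Lambda,\qquad t=\Theta(\Lambda),\qquad t\le(\tfrac12-\delta)\Lambda,\qquad t\le4.2\,\tau.\tag{1}$$
All $o(1)$ terms in this section are as $q\to\infty$, uniformly over this range of $\tau$.

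### 3.2 Root Estimator

We estimate only the coordinate in $[N]$. Define metrics on $F$ and on $[N]$ by
$$D(\gamma,\gamma')=\ell(\gamma^{-1}\gamma'),\qquad D(j,j')=\min\{\ell(\gamma):j\cdot\gamma=j'\}.$$
Let $\mathbb T$ be the Cayley tree of $F$, and let $G$ be the Schreier graph of the action on $[N]$. The *length* of a non-backtracking path in either graph is $\ell$ of the word it spells.

**Blocks.** Set
$$m=\lceil3/\delta\rceil,\qquad b=2m+6,\qquad r=\varepsilon t,\qquad R=C_2r.$$
The absolute constant $C_2$ and the small constant $\varepsilon=\varepsilon(\delta)$ are chosen in Proposition 2. We take $q$ large enough that $r\ge C_0$.

A *block* is the complete binary tree $B$ of depth $b$, with root $\rho$ and graph distance $d_B$. A map $u\mapsto\gamma_u$ from $B$ to $F$ is *regular* if
$$|D(\gamma_u,\gamma_w)-t\,d_B(u,w)|\le r\qquad\text{for all }u,w\in B.$$
An *explanation* is a map $z:B\to[N]$ of the form $z_u=j'\cdot\gamma'_u$, with $\gamma'$ regular.

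In the absence of resets, the true coordinates in a block are $x_u=j\cdot\gamma_u$. Here $j$ is uniform, and $(\gamma_u)$ is generated independently by running the base chain down $B$. By reversibility, $\gamma_u^{-1}\gamma_w$ is distributed as the displacement of the base chain in time $\sigma d_B(u,w)$. So $\gamma$ is regular with probability $1-o(1)$.

**Sparse neighborhoods.** An *ear* on a subgraph $H\subseteq G$ is a nontrivial non-backtracking path that starts in $H$, uses no edge of $H$, and stops the first time it reaches a vertex of $H$ or an earlier vertex of its own. Adding an ear raises the cycle rank by one.

Let $T$ be a finite subtree of $\mathbb T$, and let $H=j\cdot T$ be its image in $G$. Call $(j,T)$ *sparse* if:

- $T$ maps injectively to $G$; and
- for $c\in\{1,m\}$, there is no sequence of $c$ ears, each on the union of $H$ and the preceding ears, with total length at most $c(1-\delta)\Lambda$.

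Call a block *good* if it has no reset, $\gamma$ is regular, and $(j,T)$ is sparse whenever $T$ is the subtree spanned by a nonempty subset of $\{\gamma_u\}$.

**Lemma 2 (Most Blocks Are Good).** *The permutations can be chosen so that $\lambda\ge\frac14-2\eta$ and a block is good with probability $1-o(1)$.*

**Proof:** Resets have probability $O(1/\Lambda)$. By (L3), a regular block satisfies $\max_u|\gamma_u|\le\Lambda^2$. It therefore suffices to bound the probability of the event $\mathcal A$ that this inequality holds and sparsity fails.

Fix $T$ with $O(\Lambda^2)$ edges, and average over $j$ and the permutations. Reveal edges of $G$ only as they are traversed. While $O(\Lambda^2)$ edges have been revealed, a new edge ends at a previously seen vertex with conditional probability $O(\Lambda^2/N)$. So injectivity fails with probability $O(\Lambda^4/N)$.

A sequence of $c$ ears is specified by its words and its starting points, the latter given as positions in $T$ or in earlier words. By (L2) and (L3), there are at most $\Lambda^{O(1)}e^{c(1-\delta)\Lambda}$ specifications with total length at most $c(1-\delta)\Lambda$. Each is realized with probability at most $O(\Lambda^2/N)^c$, since every ear ends with a new edge to a previously seen vertex. Thus, for each fixed $\sigma$, the probability $\mathbb P_\sigma[\mathcal A]$ has mean at most $\Lambda^{O(1)}N^{-\delta}$ over the permutations.

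The base chain has a bounded jump rate. By requiring no jumps in the extra time, we see that $\mathbb P_\sigma[\mathcal A]\le O(1)\,\mathbb P_{\lceil\sigma\rceil}[\mathcal A]$. Sum over the integers up to $\lceil\Lambda\rceil$ and apply Markov's inequality. With probability tending to one, $\sup_{\sigma\le\Lambda}\mathbb P_\sigma[\mathcal A]=o(1)$, and the bound on $\lambda$ holds as well. ∎

Fix such permutations. We use sparsity in two forms.

**(S1)** *Let $(j,T)$ be sparse and $c\in\{1,m\}$. Let $P_0,P_1,\ldots$ be finitely many non-backtracking paths, each with both ends in the union of $H$ and the preceding paths. If their total length is at most $c(1-\delta)\Lambda-2cC_0$, then their union with $H$ has cycle rank less than $c$.*

Indeed, traversing the paths in order divides their new edges into ears, and the number of ears is the cycle rank. The first $c$ ears are disjoint subpaths. By (L1), their total length exceeds that of the paths by at most $2cC_0$.

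**(S2)** *Let $(j,T)$ be sparse and $\alpha,\beta\in T$. If $j\cdot\alpha w=j\cdot\beta$ and $\ell(w)\le(1-\delta)\Lambda-2C_0$, then $w=\alpha^{-1}\beta$.*

Indeed, by (S1) the path spelled by $w$ stays in the tree $H$.

**Rigidity.** Until the end of Proposition 2, the constants in $O(\cdot)$ are absolute.

**Lemma 3 (Tree Geometry).** *Let $E\ge C_0$. The following hold in $(F,D)$.*

1. *Suppose $D(\alpha_1,\alpha_2)=a_1+a_2+O(E)$. Any two points at distance $a_i+O(E)$ from $\alpha_i$, for $i=1,2$, are within $O(E)$ of each other.*
2. *Suppose $D(\beta,\alpha_i)=a_i+O(E)$ and $D(\alpha_i,\alpha_{i'})=a_i+a_{i'}+O(E)$ for distinct $i,i'\in\{1,2,3\}$. Then $\beta$ is within $O(E)$ of the median of $\alpha_1,\alpha_2,\alpha_3$ in $\mathbb T$.*

**Proof:** By (L1), the median $\omega$ of any three points satisfies
$$2D(\omega,\alpha_1)=D(\alpha_1,\alpha_2)+D(\alpha_1,\alpha_3)-D(\alpha_2,\alpha_3)+O(C_0).$$
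In the first part, this places each of the two points within $O(E)$ of a point of the geodesic $[\alpha_1,\alpha_2]$ at distance $a_1+O(E)$ from $\alpha_1$. By (L1), any two such points are within $O(E)$. In the second part, it gives $D(\omega,\alpha_i)=a_i+O(E)$, and the first part applies. ∎

**Proposition 2 (Rigidity of Explanations).** *For suitable $C_2$ and $\varepsilon$, and large $q$, the following holds. Let $x_u=j\cdot\gamma_u$ be a good block and $z_u=j'\cdot\gamma'_u$ an explanation. If $D(z_u,x_u)\le2R$ at all but at most two leaves, then $D(z_\rho,x_\rho)\le R$. The same conclusion holds for blocks of depth less than $b$ if $z=x$ at every leaf.*

**Proof:** Say that $u$ is *$E$-close* if $D(z_u,x_u)\le E$. In that case choose $\gamma''_u\in F$ with
$$j'\cdot\gamma''_u=x_u,\qquad D(\gamma''_u,\gamma'_u)\le E.$$
The *offset* $a_u=\gamma''_u\gamma_u^{-1}$ satisfies $j'\cdot a_u=j$.

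All values of $E$ below lie between $r$ and a multiple of $r$ depending only on $\delta$. We choose $\varepsilon$ so small that $5R\le\delta t$ and every error term $O(mE)$ is at most $\delta t/2$.

*Step 1: cherries.* Suppose $u,w$ are $E$-close and $d_B(u,w)\le2$. The word $(\gamma''_u)^{-1}\gamma''_w$ leads from $x_u$ to $x_w$ and has length at most $2t+O(E)$. By (1) and (S2), it equals $\gamma_u^{-1}\gamma_w$. Hence $a_u=a_w$.

If $u,w$ are the children of $v$, then $\gamma'_v$ and $a_u\gamma_v$ are both at distance $t+O(E)$ from $\gamma''_u$ and from $\gamma''_w$. By Lemma 3, $v$ is $C_1E$-close, for an absolute constant $C_1\ge1$.

*Step 2: spines.* Let $v_0,\ldots,v_{m+2}$ be a descending path in $B$. For $0\le i\le m+1$, let $u_i$ be the child of $v_i$ other than $v_{i+1}$. We claim that if all the $u_i$ are $E$-close, then $v_0$ is $AE$-close, where $A=C_1^{m+1}$.

Let $T$ be spanned by the points $\gamma_{u_i}$, and let $H=j\cdot T$. For $1\le i\le m$, let $\omega_i$ be the median of $\gamma''_{u_0},\gamma''_{u_i},\gamma''_{u_{m+1}}$. By Lemma 3, $D(\omega_i,\gamma'_{v_i})=O(E)$. In particular, $\omega_i$ differs from all three points.

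Map into $G$ by $\beta\mapsto j'\cdot\beta$. Let $P_0$ be the image of $[\gamma''_{u_0},\gamma''_{u_{m+1}}]$, let $P_i$ be the image of $[\gamma''_{u_i},\omega_i]$, and let $\zeta_i$ be the image of $\omega_i$. Then $P_0$ has length $(m+3)t+O(E)$, and each other $P_i$ has length $t+O(E)$.

Suppose first that no $\zeta_i$ lies in $H$. The paths $P_1,\ldots,P_m$ are vertex-disjoint. Otherwise two points $x_{u_i},x_{u_{i'}}$ would be joined by a word of length at most $2t+O(E)$. By (S2), this contradicts $D(\gamma_{u_i},\gamma_{u_{i'}})\ge3t-r$.

Let $U=H\cup P_0\cup\cdots\cup P_m$, and let $V$ be the number of its vertices outside $H$. We count the ends of the edges of $U$ that are not in $H$.

- Every vertex outside $H$ has degree at least two in $U$.
- The $m$ distinct vertices $\zeta_i$ have degree at least three, since the covering map is injective on the edge-ends at $\omega_i$.
- Each of the disjoint paths $P_1,\ldots,P_m$ contains an edge leaving $H$, which gives $m$ further ends at vertices of $H$.

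Thus $U$ has at least $V+m$ edges not in $H$, and its cycle rank is at least $m$. But by (1) and $m\delta\ge3$, the total length of the paths is
$$(2m+3)t+O(mE)\le m(1-\delta)\Lambda-\Lambda .$$
This contradicts (S1).

Hence $\zeta_i=j\cdot\omega$ for some $1\le i\le m$ and $\omega\in T$. By (S2), $D(\gamma_{u_i},\omega)=t+O(E)$. The point $\omega$ lies on $[\gamma_{u_i},\gamma_{u_{i'}}]$ for some $i'\ne i$, so Lemma 3 gives $D(\omega,\gamma_{v_i})=O(E)$. Therefore $v_i$ is $C_1E$-close, after enlarging $C_1$. Applying Step 1 successively to $v_{i-1},\ldots,v_0$ proves the claim.

*Step 3: errors branch.* Call a vertex at height $i$ above the leaves *bad* if it is not $2RA^i$-close. By Step 1, a bad internal vertex has a bad child, so it starts a bad path down to a leaf.

Apply Step 2 to that path. A bad vertex of height at least $m+2$ then has two bad descendants with disjoint subtrees, each at most $m+2$ levels lower. So a bad vertex of height at least $2m+4$ has at least four bad leaves below it. There are at most two bad leaves. Hence the seven vertices of depth at most two are $E$-close, with $E=2RA^b$.

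*Step 4: contraction.* By Step 1, these seven vertices have a common offset $a$. Let $v$ be a child of $\rho$, and let $w_1,w_2,w_3$ be its neighbors. Let $\omega$ be the median of the points $a\gamma_{w_i}$, and $\omega'$ the median of the points $\gamma'_{w_i}$. Regularity and Lemma 3 give
$$D(\omega,a\gamma_v)=O(r),\qquad D(\omega',\gamma'_v)=O(r).$$

Each $a\gamma_{w_i}$ is at distance $t+O(r)$ from $\omega$, and at distance at most $E$ from $\gamma'_{w_i}$. By (L1), $a\gamma_{w_i}$ and $\gamma'_{w_i}$ lie in the same component of $\mathbb T\setminus\{\omega\}$. Hence $\omega'=\omega$, and $v$ is $O(r)$-close with an absolute constant. By Step 1, the root is $C_2r$-close for an absolute constant $C_2\ge C_1$. This fixes $C_2$.

Finally, consider a shallower block with exact leaves. At depth one, use Step 1 with $E=r$. At depth two or more, Step 1 shows that no vertex is bad, and Step 4 applies. ∎

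**The estimator.** We define $\hat x_v\in[N]$ from the leaves below $v$.

- If $v$ has height less than $b$, choose an explanation of its subtree that matches the leaves exactly.
- Otherwise, first compute $\hat x_u$ at the descendants $u$ that are $b$ levels below $v$. Then choose an explanation $z$ with $D(z_u,\hat x_u)\le R$ for all but at most one of them.

Output the root value of the chosen explanation. If there is none, output an arbitrary value.

**Proposition 3 (Root Estimator).** *Uniformly in the height of $v$, $\mathbb P[D(\hat x_v,x_v)>R]=o(1)$.*

**Proof:** Let $\epsilon_q=o(1)$ bound the probability that a block is not good. Let $e_h(\cdot)$ be the error probability at height $h$, as a function of the state at $v$. For $h<b$, Proposition 2 gives $\langle e_h\rangle\le\epsilon_q$.

Suppose a block is good and at most one of its leaf estimates is in error. Then the truth is an admissible explanation, so one exists. Every admissible explanation is within $2R$ of the truth at all but two leaves. By Proposition 2, the output is within $R$ of the truth.

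Given the states at the leaves of the block, the errors at these leaves are independent. Two distinct leaves are separated by length at least $2\tau$. A union bound over pairs, the spectral gap and $e_h^2\le e_h$ give
$$\langle e_{h+b}\rangle\le\epsilon_q+4^b\big(\langle e_h\rangle^2+e^{-2\tau}\langle e_h\rangle\big).$$
For large $q$, induction gives $\langle e_h\rangle\le2\epsilon_q$ for all $h$. ∎

**Proof of Theorem 1(1):** A ball of radius $R$ in $[N]$ has at most $C_0e^R=o(N)$ points. Proposition 3 therefore shows that ASR is solvable for $\tau\in[\delta\ln q,(\frac18-\delta)\ln q]$.

If $\tau<\delta\ln q$, some integer multiple $i\tau$ lies in this interval. The tree contains a subdivided binary tree with edge length $i\tau$: after each branching, follow a single line of descent for $i-1$ further edges. So ASR is solvable at $\tau$ too. ∎

### 3.3 Reconstruction Algorithm

**Sibling test.** Two vertices $u,w$ of equal height *pass* at a site if $D(\hat x_u,\hat x_w)\le2t+3R$. Siblings pass with probability $1-o(1)$, by regularity and Proposition 3.

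Non-siblings are separated by length $\tau'\ge4\tau$. If they pass and neither estimate is in error, then $D(x_u,x_w)\le2t+5R$. Given the state at $u$, this confines the state at $w$ to a set $S$ with $|S|\le C_0|Y|e^{2t+5R}$. Apply Lemma 1 with $p=3/2$ to the density of a point mass, and then use Hölder's inequality. The probability of landing in $S$ is at most
$$\Big(\frac{|S|}{|Y|N}\Big)^{1/3}+\big(e^{-8\tau'/3}|S|\big)^{1/3}.$$
By (1) and $5R\le\delta t$, we have $2t+5R\le\min\{(1-\delta)\Lambda,\,9\tau\}$. Both terms are therefore $o(1)$, and non-siblings pass with probability $o(1)$.

**Algorithm.** Start from the leaves and repeat the following until one vertex remains.

1. Compute $\hat x_u$ at every site for each current vertex $u$. Order children by their smallest leaf label.
2. Pair two current vertices if they pass at more than half the sites.
3. Replace each pair by a common parent.

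**Proof of Theorem 1(2):** Consider the tests for pairs of equal height in the true tree, with estimates computed from the true subtrees. There are at most $n^2$ such pairs. For large $q$, each site gives the wrong answer with probability at most $1/4$. By Hoeffding's inequality, each majority is wrong with probability at most $e^{-k/8}\le n^{-3}$.

If no majority is wrong, induction on the height shows that the algorithm performs exactly these tests and returns the true tree. For fixed $Q$ and $\tau$, the estimator is a finite lookup table applied recursively, so the running time is polynomial. ∎

## 4 Lower Bound for All Reversible Models

Let $\Phi(a)=a\ln a-a+1$. For a probability density $f$ with respect to $\pi$, write $\operatorname{Ent}f=\langle\Phi(f)\rangle$. For two distributions, write $\mathrm{BC}(\mu,\mu')=\sum_\xi\sqrt{\mu(\xi)\mu'(\xi)}$. Put
$$H_h(x,x')=1-\mathrm{BC}(\mu_x^h,\mu_{x'}^h).$$
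By data processing, $H_h$ decreases to a limit $H$. Let $I=\lim_hI_h$.

Theorem 2 rests on two lemmas. The first says that an edge lowers a log-density by $4\tau$. The second says that information which survives to infinite depth cannot concentrate on rare letters. It is what removes the dependence on $\pi_{\min}$.

**Lemma 4 (Four Nats per Unit Length).** *There is an absolute constant $C_3$ such that, for all $Q\in\mathbb Q_q$, $\tau\ge2$ and densities $f$,*
$$\operatorname{Ent}(M_\tau f)\le\big\langle f\,(\ln f-4\tau)_+\big\rangle+C_3\tau^{-1/2}\operatorname{Ent}f .$$

**Lemma 5 (Surviving Information Is Spread Out).** *If $\tau\ge2$, then $\|H\|_{L^2(\pi\otimes\pi)}\le4I$.*

**Proof of Lemma 4:** Let $u=f\,\mathbf 1\{f>e^\tau\}$ and $v=f-u$. Since $\Phi(a)\ge\frac12a\ln a$ for $a\ge e^2$,
$$\tau\langle u\rangle\le\langle u\ln f\rangle\le2\operatorname{Ent}f.\tag{2}$$
Write $M_\tau f=1+a+b$, with $a=M_\tau v-1$ and $b=M_\tau u$. From $\ln(1+a+b)\le\ln(1+b)+a/(1+b)$ we obtain
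$$\Phi(1+a+b)\le(1+b)\ln(1+b)-b+a\ln(1+b)+a^2\le b\ln(1+b)+b+2a^2.\tag{3}$$
The last step uses $\ln(1+b)\le\min\{b,2\sqrt b\}$.

*The bounded part.* We have $(v-1)^2\le2e^\tau\Phi(f)$. Where $f\le e^\tau$ this follows from $\Phi''\ge e^{-\tau}$, and elsewhere from $\Phi(f)\ge1$. Also $\langle a\rangle=-\langle u\rangle$. The spectral gap gives
$$\langle a^2\rangle\le\langle u\rangle^2+2e^{-\tau}\operatorname{Ent}f.$$
By (2) and $\langle u\rangle\le1$, the last two terms of (3) contribute $O(\tau^{-1})\operatorname{Ent}f$.

*The large part.* For integers $i\ge2$, let $u_i=u\,\mathbf 1\{i-1<\ln f\le i\}$ and $b_i=M_\tau u_i$. Zero terms are omitted below. We have $(1+b)/(1+b_i)\le b/b_i$ and $\sum_{i\ge2}i^{-2}\le1$. Gibbs' inequality therefore gives, pointwise,
$$b\ln(1+b)\le\sum_ib_i\big[\ln(1+b_i)+2\ln i\big].\tag{4}$$

Set $\theta=\tau^{-1/2}$ and $p=1+\theta$. Apply Jensen's inequality under the distribution $b_i\pi/\langle u_i\rangle$, and then Lemma 1:
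$$\frac{\langle b_i\ln(1+b_i)\rangle}{\langle u_i\rangle}\le\frac1\theta\ln\Big(1+\frac{\langle b_i^p\rangle}{\langle u_i\rangle}\Big)\le\frac1\theta\ln\big(2+e^{\theta(i-4\tau/p)}\big)\le(i-4\tau)_++6\sqrt\tau.$$
The last step uses $4\tau/p\ge4\tau-4\sqrt\tau$.

On the support of $u_i$ we have $i\le1+\ln f$ and $\ln f>\tau$. Hence $1+6\sqrt\tau+2\ln i=O(\tau^{-1/2})\ln f$ there. Summing over $i$ in (4) gives
$$\langle b\ln(1+b)\rangle\le\langle u(\ln f-4\tau)_+\rangle+O(\tau^{-1/2})\langle u\ln f\rangle.$$
Together with (2) and (3), this proves the lemma. ∎

**Proof of Lemma 5:** The coefficient $\mathrm{BC}$ is multiplicative over product measures and jointly concave. Since $1-a^2\le2(1-a)$, it follows that $H_{h+1}\le2(M_\tau\otimes M_\tau)H_h$. In the limit,
$$0\le H\le2(M_\tau\otimes M_\tau)H.$$
Let $\bar H$ be the mean of $H$ under $\pi\otimes\pi$. The operator $M_\tau\otimes M_\tau$ has norm at most $e^{-\tau}$ on mean-zero functions. Thus $\|H\|\le2\bar H+2e^{-\tau}\|H\|$, and so $\|H\|\le4\bar H$.

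For a leaf configuration $\xi$, let $f_\xi(x)=\mu_x^h(\xi)/\mu^h(\xi)$. This is the posterior density of the root, and $I_h=\mathbb E\operatorname{Ent}f_\xi$ for $\xi\sim\mu^h$. Since $(\sqrt a-1)^2\le\Phi(a)$,
$$\bar H_h=\mathbb E\operatorname{Var}_\pi\big(\sqrt{f_\xi}\big)\le\mathbb E\big\langle(\sqrt{f_\xi}-1)^2\big\rangle\le I_h.$$
Letting $h\to\infty$ gives $\bar H\le I$. ∎

**Proof of Theorem 2:** Put $L=\ln q+C_4\sqrt{\ln q}$. We take the absolute constant $C_4$ so large that $L\ge16$ and $qL^3e^{-L}\le1$ for all $q\ge2$. Assume $\tau\ge L/8$.

The two subtrees of the root are conditionally independent given its state, so mutual information is subadditive over them. With $f_\xi$ as above, Lemma 4 gives
$$I_{h+1}\le2\,\mathbb E\operatorname{Ent}(M_\tau f_\xi)\le2\sum_x\pi_x\,\mathbb E\big[f_\xi(x)(\ln f_\xi(x)-4\tau)_+\big]+2C_3\tau^{-1/2}I_h.\tag{5}$$
We split the sum according to the size of $\pi_x$, using $f_\xi(x)\le1/\pi_x$.

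*Common letters.* If $\pi_x\ge e^{-L}$, then $a=f_\xi(x)$ is at most $e^L$. Hence
$$a(\ln a-4\tau)_+\le\frac{(L-4\tau)_+}{L-1}\,a(\ln a-1)_+\le\frac{(L-4\tau)_+}{L-1}\,\Phi(a).$$
These letters contribute at most $I_h(L-4\tau)_+/(L-1)$ to the sum.

*Rare letters.* If $a>e^{4\tau}$, then $a\le4(\sqrt a-1)^2$. By concavity of $\mathrm{BC}$,
$$\mathbb E\big(\sqrt{f_\xi(x)}-1\big)^2=2\big(1-\mathrm{BC}(\mu_x^h,\mu^h)\big)\le2\sum_{x'}\pi_{x'}H_h(x,x').$$
By Cauchy–Schwarz, the letters with $\pi_x<e^{-L}$ therefore contribute at most
$$8\Big(\sum_{x:\,\pi_x<e^{-L}}\pi_x\ln^2\pi_x\Big)^{1/2}\|H_h\|\le8\big(qL^2e^{-L}\big)^{1/2}\|H_h\|\le8L^{-1/2}\|H_h\|.$$

Let $h\to\infty$ in (5) and apply Lemma 5. For an absolute constant $C_5$,
$$I\le\Big[\,2\Big(1-\frac{4\tau}L\Big)_++\frac{C_5}{\sqrt L}\,\Big]\,I .$$
Enlarge $C_4$ so that $\sqrt L>C_5$. If $\tau\ge L/8+C_5\sqrt L$, the bracket is less than one, and so $I=0$. Since $L/8+C_5\sqrt L\le\frac18\ln q+C\sqrt{\ln q}$ for an absolute constant $C$, the first assertion follows.

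For the second assertion we use [MRS11, Theorem 3]. It states that if ASR is not solvable for $Q$ at an edge length $\tau>\ln\sqrt2$, then for some $\alpha>0$ any method using $k\le n^\alpha$ sites recovers the homogeneous phylogeny with worst-case success probability $O(n^{-\alpha})$. Both hypotheses hold here. ∎
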